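# Stopping Computations: Undecidability of Optimal Monte Carlo Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that evaluates an action by simulation must decide when it has simulated enough. Hay, Russell, Tolpin and Shimony treated this as a Bayesian selection problem and asked whether its infinite state space prevents an exact solution. We show that it does, even when nothing is controlled except the stopping time. One action has known utility, the other yields i.i.d. scores on a five-point scale, and the prior has finite support and rational parameters. It is undecidable whether the optimal policy has a finite sampling bound, even if each of its decisions is optimal by a margin of $1/10$. Moreover, there is a single problem of this kind for which no computable policy is optimal, however ties are broken. Both results hold for Bayes sequential tests of composite hypotheses, and the second extends to the Gittins index of a single arm. In contrast, any uniform component in the prior yields an explicit sampling bound.

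## 1 Introduction

Programs that plan or play games commonly judge an action by simulating it many times. Each simulation has a price, so the program must repeatedly decide whether to simulate again or to act on what it knows. In this paper we ask whether the optimal rule for this decision can be computed, and whether one can tell how long that rule may deliberate.

The setting is easily pictured outside of search. A shopper can buy a familiar product or a new one, and can read independent five-star reviews of the new one at a fixed cost per review. The new product is worth its mean rating. The shopper knows that its rating distribution is on a finite list, and has a prior probability for each entry. Five counts summarize everything learned, and the only question is when to stop reading.

Decision-theoretic control of computation goes back to Matheson (1968) and was developed for search by Russell and Wefald (1991). Hay et al. (2012) formulated its Monte Carlo version as a Bayesian selection problem. They proved that an optimal policy takes finitely many samples in expectation. For one Bernoulli arm with a uniform prior they also bounded the worst case, while for a two-point prior they showed that no such bound need exist. They asked whether the infinite state space rules out solving for the optimal policy. The question matters for their *blinkered* approximation too, since it is built from exact solutions of problems with one uncertain arm.

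In statistics the same problem is known as sequential testing (Wald, 1947; Arrow et al., 1949). For two simple hypotheses, the Bayes procedure compares a likelihood ratio with two thresholds (Wald and Wolfowitz, 1948). For composite hypotheses it is characterized by a Bellman equation (see, e.g., Novikov, 2008). Ray (1965) and Berk et al. (1981) gave conditions under which its sample size is bounded, so that backward induction applies. One might hope for a general criterion for boundedness, and for a general method of solution when the criterion fails.

Published hardness results leave room for this hope. Conitzer and Sandholm (2003) showed that several finite metareasoning problems are intractable. Planning under partial observability is undecidable (Madani et al., 2003), but the proof has the agent's actions drive a changing hidden state. When the hidden parameter is static, qualitative and approximate questions become decidable (Raskin and Sankur, 2014; Chatterjee et al., 2025). Leshem (2026) studies the computability of tests that err only finitely often, where the hypothesis is itself a complicated infinite set. The shopper has finitely many hypotheses, no influence on the data, and no use for the order in which the data arrive.

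Nevertheless, both hopes fail. Sections 2 and 3 show that a prior can make any polyhedral set of counts the region where sampling is worthwhile. Section 4 uses this to prove that the existence of a finite sampling bound is undecidable (Theorem 10). That result involves no ties or near-ties. Section 5 constructs one fixed problem on which every computable policy is suboptimal (Theorem 12). Section 6 transfers the results to sequential tests and the Gittins index, and Section 7 shows what remains computable. To our knowledge, these are the first undecidability results for Bayes-optimal stopping of i.i.d. observations under a finitely supported prior.

## 2 On optimal policies for one uncertain arm

We use the metalevel decision problem of Hay et al. (2012), with one kind of computation.

**Definition 1.** The **scores** are $0,\frac14,\frac12,\frac34,1$. A **rational prior** puts rational weights on finitely many distributions over the scores, each with rational probabilities. It is **positive** if all these probabilities are nonzero. In the **five-score problem**, $\Theta$ is drawn from the prior, and the samples $E_1,E_2,\dots$ are i.i.d. with law $\Theta$. Each sample costs $c$. On stopping, the agent selects either a known utility $\lambda$ or the unknown utility $U$, the mean of $\Theta$.

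A state $s$ is a finite sequence of scores, and $sy$ is $s$ followed by the score $y$. The actions are to sample ($E$) and to stop ($\bot$). With $\mu(s)=\mathbb E[U\mid s]$, the optimal values satisfy

$$Q^*(s,\bot)=\max\{\lambda,\mu(s)\},\qquad Q^*(s,E)=-c+\mathbb E[V^*(sy)\mid s],\qquad V^*(s)=\max_a Q^*(s,a).$$

The **advantage** of sampling is $\Delta(s)=Q^*(s,E)-Q^*(s,\bot)$. The **myopic advantage** is $\Delta^m(s)=-c+\mathbb E[Q^*(sy,\bot)\mid s]-Q^*(s,\bot)$. Writing $x^+=\max\{x,0\}$, we have

$$\Delta(s)=\Delta^m(s)+\mathbb E[\Delta(sy)^+\mid s].\tag{1}$$

Samples cannot be worth more than perfect information, so

$$-c\le\Delta(s)\le -c+\min\big\{\mathbb E[(U-\lambda)^+\mid s],\ \mathbb E[(\lambda-U)^+\mid s]\big\}.\tag{2}$$

We call a policy **optimal** if it attains $V^*$ from the empty state. Optimal policies exist (Chow et al., 1971). At each state it reaches with positive probability, an optimal policy must sample if $\Delta>0$ and stop if $\Delta<0$. Its **horizon** is the supremum of the lengths of the states it reaches with positive probability.

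The minimum in (2) is at most $\min\{\mu(1-\lambda),(1-\mu)\lambda\}\le\lambda(1-\lambda)$. Stopping is therefore always optimal when $c\ge\lambda(1-\lambda)$. Our results cover every smaller rational cost. Fix rationals with

$$0<\lambda<1,\qquad 0<c<\lambda(1-\lambda),\qquad 0<\delta<\delta'<\min\{c,\ \lambda(1-\lambda)-c\}.$$

For instance, one may take $\lambda=\frac12$, $c=\frac18$ and $\delta=\frac1{10}$.

In our priors a score of $0$ or $1$ will end deliberation, and the three middle scores will do the computing. For $n\in\mathbb N^3$ and $p\in(0,1)^3$, write $p^n=p_1^{n_1}p_2^{n_2}p_3^{n_3}$. Let $|\cdot|$ denote the sum of the coordinates of a vector, and let $e_1,e_2,e_3$ be the unit vectors.

**Definition 2.** Let $\eta>0$ be small and let $p\in(0,\eta]^3$. The distribution $\theta_p^+$ gives the middle scores probabilities $p_1,p_2,p_3$, gives score $1$ probability $(1-\eta)(1-|p|)$, and gives score $0$ probability $\eta(1-|p|)$. The distribution $\theta^-_p$ exchanges the last two probabilities. The **block** $(p,f)$ is the prior with weight $f$ on $\theta_p^+$ and $1-f$ on $\theta_p^-$. Its **gain** is $a(p,f)=\mathbb E[(U-\lambda)\mathbf 1\{E_1=1\}]-c$.

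Choose rationals $0<f_-<f_+<\lambda$ with $f_-(1-\lambda)-c<-\delta'$ and $f_+(1-\lambda)-c>\delta'$. As $\eta\to0$, a block converges, uniformly in $p$, to the model in which $U$ is Bernoulli($f$) and $E_1=U$. We can therefore fix a rational $\eta\le(\delta'-\delta)/6$ such that every block with $f\in\{f_-,f_+\}$ satisfies the following conditions.

- **(B1)** $\mathbb E[U]<\lambda$, and $\mathbb E[U\mid E_1=0]<\lambda<\mathbb E[U\mid E_1=1]$.
- **(B2)** Both $\mathbb E[(U-\lambda)^+\mid E_1=0]$ and $\mathbb E[(\lambda-U)^+\mid E_1=1]$ are at most $c-\delta'$.
- **(B3)** $\delta'\le a(p,f_+)\le1$ and $-1\le a(p,f_-)\le-\delta'$.

We use only these blocks. Call a state **live** if it contains only middle scores, and identify it with its count vector $n\in\mathbb N^3$.

**Lemma 3.** *Let the prior be a mixture of blocks $(p_j,f_j)$ with weights $w_j$. Put*

$$W(n)=\sum_j w_jp_j^n,\qquad r(n)=\sum_j w_j\,a(p_j,f_j)\,p_j^n .$$

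*If $s$ is live, then $\Delta(s0)\le-\delta'$ and $\Delta(s1)\le-\delta'$. On live states $\Delta^m=r/W$, and $D=W\Delta$ satisfies*

$$D(n)=r(n)+\sum_{i=1}^3 D(n+e_i)^+ .\tag{3}$$

*Proof.* Both members of block $j$ give a live history the same likelihood $p_j^n$. The posterior is thus a mixture of the same blocks, with weights $w_jp_j^n/W(n)$. After a further score of $0$ or $1$, it is a mixture of the blocks conditioned on that score.

The inequalities in (B1) and (B2) are preserved by mixing. So (B2) and (2) give the first claim. By (B1), the stopping reward is $\lambda$ at $s$ and at all its successors except $s1$, where it is $\mu(s1)$. Hence

$$\Delta^m(s)=P(1\mid s)\,(\mu(s1)-\lambda)-c=r(n)/W(n).$$

The $i$th middle score has conditional probability $W(n+e_i)/W(n)$, so multiplying (1) by $W(n)$ gives (3). ∎

The coefficients of $r$ can have either sign. For $0<\xi\le\frac14$, call $r(n)=\sum_j\sigma_jp_j^n$ a **$\xi$-sum** if the sum is finite and nonempty, the $\sigma_j$ are nonzero rationals, and the $p_j\in(0,\xi]^3$ are rational.

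**Lemma 4.** *For every $\xi$-sum $r$, Equation (3) has a unique solution $D_r$ with $\sup_n4^{|n|}|D_r(n)|<\infty$. It satisfies*

$$D_r(n)\le r(n)+\sum_{t\ge1}3^t\max_{|n'|=|n|+t}r(n')^+ .\tag{4}$$

*If $\xi\le\eta$, there is a positive rational prior under which $\Delta(n)$ has the same sign as $D_r(n)$ in every live state.*

*Proof.* The right side of (3) is a contraction with factor $3/4$ in the norm $\sup_n4^{|n|}|D(n)|$. This gives existence and uniqueness. Iterating $D_r(n)^+\le r(n)^++\sum_iD_r(n+e_i)^+$ gives (4), since the remainder after $t$ rounds is $O((3/4)^t)$.

For the last claim, take $f_j=f_+$ if $\sigma_j>0$ and $f_j=f_-$ otherwise. Take $w_j$ proportional to $\sigma_j/a(p_j,f_j)$, which is positive by (B3). Since $|W(n)\Delta(n)|\le4^{-|n|}$, Lemma 3 and uniqueness show that $W\Delta$ is a positive multiple of $D_r$. ∎

If $r$ is a $\xi$-sum, so is $n\mapsto r(n^0+n)$, and its solution is $n\mapsto D_r(n^0+n)$. We may therefore make any $n^0\in\mathbb N^3$ the initial state.

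## 3 The shape of the sampling region

For two simple hypotheses, sampling continues in a strip of count vectors. With more hypotheses, no such structure survives. Call $Z\subseteq\mathbb N^3$ **polyhedral** if it is defined by a finite Boolean combination of linear inequalities with integer coefficients.

**Theorem 5.** *From a description of a polyhedral set $Z$, one can compute a positive rational prior, a mixture of blocks, under which $\Delta(n)\ge\delta$ for all $n\in Z$ and $\Delta(n)\le-\delta$ for all other live states $n$.*

*Proof.* On integer points, the negation of $\ell\ge0$ is $-\ell-1\ge0$. So $Z$ can be defined from inequalities $\ell\ge0$ using only "and" and "or". Replace each inequality by the function $2\ell+1$, each "and" by a minimum, and each "or" by a maximum. The resulting function $\varphi$ is at least $1$ on $Z$ and at most $-1$ elsewhere.

We can write $\varphi=\varphi_+-\varphi_-$, where each of $\varphi_\pm$ is a maximum of finitely many integer affine functions. Indeed, such differences are closed under negation, and under maximum by the standard identity

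$$\max\{g-h,\ g'-h'\}=\max\{g+h',\ g'+h\}-(h+h').$$

List the affine pieces of $\varphi_+$ and $\varphi_-$ as $\ell_j(n)=k_j\cdot n+k_{j0}$, for $j=1,\dots,J$. Choose an integer $B\ge4J/(\delta'-\delta)$, and then an integer $K$ so large that every $p_j=(B^{k_{ji}-K})_{i=1}^3$ lies in $(0,\eta]^3$. To a piece $\ell_j$ of $\varphi_\pm$ assign the block $(p_j,f_\pm)$, with weight proportional to $B^{k_{j0}}$.

At $n$, the posterior weight of block $j$ is proportional to $B^{\ell_j(n)}$. If $n\in Z$, the blocks of type $f_-$ therefore have total weight at most $J/B$. By Lemma 3 and (B3), $\Delta^m(n)\ge\delta'-2J/B$. Likewise $\Delta^m(n)\le-\delta'+2J/B$ if $n\notin Z$.

Only middle scores contribute to the last term of (1), so $0\le\Delta(n)-\Delta^m(n)\le3\eta$. The theorem follows because $2J/B+3\eta\le\delta'-\delta$. ∎

Under this prior the optimal policy samples for as long as the state is live and the counts stay in $Z$. Its horizon is thus determined by the lattice paths in $Z$. Below, a **step** always leads from a point $n$ to some $n+e_i$.

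## 4 Finite sampling bounds and the halting problem

We now build a polyhedral set whose paths execute a program. The encoding of a machine by prime exponents and affine maps follows Minsky (1967) and Conway (1972). Storing control states in three coordinates recalls Hopcroft and Pansiot (1979), and simulating machines by piecewise straight motion in three dimensions recalls Asarin et al. (1995). Here the coordinates can only increase, and we can only forbid points, not prescribe moves.

### 4.1 Programs on three counts

A counter machine has finitely many instructions of four kinds:

- increment counter $j$ and go to $q'$;
- if counter $j$ is positive, decrement it and go to $q'$, and otherwise go to $q''$;
- accept;
- reject.

These machines can simulate Turing machines (Minsky, 1967). Let $b_j$ be the $j$th prime, and let $b^*$ be the largest prime belonging to a counter. A positive integer $x$ represents the counter values given by the exponents of the $b_j$ in $x$.

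**Definition 6.** The **program** of a machine has a label for each instruction and the following rules, where $G$ is a prime chosen below.

| Instruction $q$ | Rules |
|---|---|
| increment $j$ | $q\to q'$ by $x\mapsto Gb_jx$ |
| test $j$, positive case | $q\to q'$ by $x\mapsto Gx/b_j$ |
| test $j$, zero case | for each $1\le t<b_j$, a new label $q^t$, with $q\to q^t$ by $x\mapsto G(x+t)/b_j$ and $q^t\to q''$ by $x\mapsto G(b_jx-Gt)$ |

Each label is made in three copies, with **colours** $1,2,3$ taken modulo $3$. Rules lead from colour $i$ to colour $i+1$. An extra start label $q_0$ of colour $1$ leads to the first instruction by $x\mapsto Gx$. A **configuration** is a pair $(q,x)$ with $x\in\mathbb Z$. A rule applies exactly when its result is an integer, and we then write $u\to v$ for the resulting transition.

Let $\Lambda$ be the number of labels, and give the labels the distinct **tags** $\tau(q)\in\{8,16,\dots,8\Lambda\}$. Choose distinct primes $m_1,m_2,m_3>\max\{8\Lambda+8,b^*\}$, and then a prime $G>3b^*\max_im_i$.

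Exactly one of $x,x+1,\dots,x+b_j-1$ is divisible by $b_j$. So each configuration has exactly one successor, except that accepting and rejecting configurations have none. The two rules of a zero case compose to $x\mapsto G^2x$, and factors of $G$ do not affect the counters. Hence for $x\ge1$ the **run** $v_0\to v_1\to\cdots$ from $v_0=(q_0,x)$ simulates the machine on the counter values represented by $x$.

The **code** of a configuration $v=(q,x)$ of colour $i$ is

$$\langle v\rangle=m_ix+\tau(q).$$

Distinct configurations of one colour have codes at least $8$ apart. For each rule, the new code is an affine function of the old one with slope at least $3$. We can therefore compute an integer $A$ and a positive multiple $N$ of $m_1m_2m_3$ such that

$$2\langle u\rangle\le\langle v\rangle\le A\langle u\rangle\qquad\text{whenever }u\to v\text{ and }\langle u\rangle\ge N.\tag{5}$$

No code of any colour is within $7$ of $N$. We work in $\Omega=\{n\in\mathbb N^3: n_1,n_2,n_3\ge N\}$.

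**Definition 7.** Let $u\to v$, where $u$ has colour $i$ and $\langle u\rangle\ge N$. The **track** $T(u,v)$ consists of the points $T(u,v;h)\in\Omega$ with

$$n_i=\langle u\rangle,\qquad n_{i+1}=\langle v\rangle,\qquad n_{i+2}=h.$$

We call $h$ the **height** of the point on this track. The point is **spent** if $h$ exceeds both $\langle v\rangle$ and the code of the successor of $v$, if there is one.

**Example 1 (Leapfrogging).** Along a run, two counts hold consecutive configurations while the third climbs to the next:

$$(\langle v_0\rangle,\langle v_1\rangle,\langle v_2\rangle)\rightsquigarrow(\langle v_3\rangle,\langle v_1\rangle,\langle v_2\rangle)\rightsquigarrow(\langle v_3\rangle,\langle v_4\rangle,\langle v_2\rangle)\rightsquigarrow\cdots$$

The first segment lies on $T(v_1,v_2)$ and the second on $T(v_2,v_3)$.

There are infinitely many tracks, but finitely many equations describe them.

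**Lemma 8.** *For each rule from colour $i$, there is a rational plane whose integer points are exactly those with $(n_i,n_{i+1})=(\langle u\rangle,\langle v\rangle)$ for a transition $u\to v$ of that rule.*

*Proof.* Write the rule as $q\to q'$ by $x\mapsto(\alpha x+\beta)/d$, with $\alpha\in\{G,Gb_j\}$, $d\in\{1,b_j\}$ and $\beta\in\mathbb Z$. Take the plane

$$d\,m_i\,(n_{i+1}-\tau(q'))=\alpha\,m_{i+1}(n_i-\tau(q))+\beta\,m_im_{i+1}.$$

At an integer point, reduction modulo $m_i$ and modulo $m_{i+1}$ gives $n_i=m_ix+\tau(q)$ and $n_{i+1}=m_{i+1}x'+\tau(q')$ for integers $x,x'$. The equation then says $dx'=\alpha x+\beta$. ∎

A path can miss a turn or take a wrong one, but it never gets another.

**Lemma 9.**

1. *Every step from $T(u,v;h)$ to a track point leads to $T(u,v;h+1)$, or to a spent point, or, if $v\to w$ and $h=\langle w\rangle$, to $T(v,w;\langle u\rangle+1)$.*
2. *Spent points, and points $T(u,v;\langle v\rangle)$, lie on only one track. The only step from a spent point to a track point continues along that track, to another spent point.*

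*Proof.* Suppose $n$ and $n+e_k$ both lie on tracks. The integers $n_k$ and $n_k+1$ are not both codes of colour $k$. So one of the two points lies on a track of direction $e_k$, and that track contains both. Every step between track points therefore runs along a track.

Distinct tracks of the same direction are disjoint. Two tracks of different directions both fix some coordinate, so if they meet, they share the configuration of that colour. Thus $T(u,v)$ meets other tracks in only two ways:

- It meets $T(v,w)$, where $v\to w$, at height $\langle w\rangle\ge2\langle v\rangle$. This point is $T(v,w;\langle u\rangle)$.
- It meets a track $T(t,u)$ at height $\langle t\rangle\le\langle u\rangle/2$. This point is $T(t,u;\langle v\rangle)$. The next point of $T(t,u)$ is spent, since $v$ is the only successor of $u$.

Both claims follow. ∎

### 4.2 The horizon

**Theorem 10.** *From any counter machine, one can compute a positive rational prior for which every optimal policy has the following properties.*

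1. *In every state it reaches, $|\Delta|\ge\delta$.*
2. *If the machine, started with empty counters, halts after $t$ steps, then the horizon is finite and at least $t$.*
3. *If the machine does not halt, then there is an infinite score sequence on which the policy never stops.*

*Hence it is undecidable whether the optimal policy has a finite sampling bound, and no computable function of the prior bounds all finite horizons.*

*Proof.* Let $x$ be a power of $G$ with $\langle(q_0,x)\rangle\ge N$, and let $v_0\to v_1\to\cdots$ be the run from $(q_0,x)$. Let $Z$ be the set of track points that satisfy $n_i\le A^2n_k$ for all $i,k$. By Lemma 8, $Z$ is polyhedral. Put $n^0=T(v_0,v_1;\langle v_0\rangle)$ and apply Theorem 5 to $\{n\in\mathbb N^3:n^0+n\in Z\}$.

Property 1 follows from Theorem 5 and Lemma 3. The histories at which an optimal policy samples correspond exactly to the paths in $Z$ from $n^0$, and they all have positive probability.

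By (5), the path that starts at $n^0$ and follows the run as in Example 1 stays in $Z$. It visits $T(v_k,v_{k+1};\langle v_{k+2}\rangle)$ whenever $v_{k+2}$ exists. This gives property 3 and the lower bound in property 2.

Suppose the run is finite. By Lemma 9, a path from $n^0$ follows the tracks of the run until it reaches a spent point, and after that stays on one track. Each track has finitely many points in $Z$. So only finitely many points are reachable, and the horizon is finite.

Finally, either a test for finiteness or a computable bound on finite horizons would decide whether the machine halts. ∎

By property 1, any policy that acts on estimates of $\Delta$ with error below $\delta$ behaves exactly like the optimal one. Theorem 10 therefore applies to all such approximate policies too.

## 5 Uncomputability of optimal policies

In Theorem 10 each single decision is easy to compute. We now make one decision depend on the entire run. The agent will pay a fee to enter a run and recover it in instalments. The instalments exceed the fee if the machine accepts, and fall short if it rejects.

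### 5.1 Prescribing rewards

This needs exact control of $r$, which we obtain by interpolation. Arbitrary values cannot be prescribed, but it suffices to prescribe them in terms of one function $\gamma$ that we are free to choose.

**Lemma 11.** *Let $\mathcal X$ be a finite family of rational planes and lines, and let $Y$ be the set of points of $\mathbb N^3$ that they cover. Let some of the lines be marked. Suppose that each marked line*

- *passes through an integer point and has a direction $d\in\mathbb N^3$ with $\gcd(d_1,d_2,d_3)=1$;*
- *is contained in no other member of $\mathcal X$;*
- *carries a finite formal sum of terms $\pm\gamma(n_i+k)$, with $k\in\mathbb Z$ and $d_i>0$.*

*Then for every $\xi\in(0,\frac14]$ there are a $\xi$-sum $r$ and a function $\gamma$ such that*

1. *for large arguments, $\gamma$ is positive and strictly decreasing, with limit $0$;*
2. *$r$ equals the prescribed sum at the points of $\mathbb N^3$ on each marked line, and vanishes on the unmarked members of $\mathcal X$;*
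3. *$D_r(n)<0$ for all $n\in\mathbb N^3\setminus Y$.*

*Proof.* We evaluate polynomials in $z=(z_1,z_2,z_3)$ at $z_i=2^{-n_i}$. Each $X\in\mathcal X$ is the zero set of an integer polynomial $F_X$: a binomial for a plane, and a sum of two squared binomials for a line. Choose an integer $K\ge2$ with $2^{-K}\le\xi$, and put

$$\Pi=(z_1z_2z_3)^K\prod_{X\in\mathcal X}F_X^2 .$$

Let $L\ge K$ bound the degree of $\Pi$ in each variable. Then $\Pi$ vanishes on $Y$. Elsewhere on $\mathbb N^3$ it is a positive integer multiple of $2^{-L|n|}$.

Consider a marked line $X$, with integer points $n^X+td$ for $t\in\mathbb Z$. Put $\zeta=2^{-t}$. Each polynomial in $z$ restricts on $X$ to a polynomial in $\zeta$. The restriction $h_X$ of $H_X=\prod_{X'\ne X}F_{X'}$ is nonzero, because each other member of $\mathcal X$ meets $X$ at most once.

Since $\gcd(d_1,d_2,d_3)=1$, every large integer equals $k\cdot d$ for an integer vector $k$ with all $k_i\ge L$. So there is an $M_X\ge1$ such that each power $\zeta^M$ with $M\ge M_X$ is the restriction of a rational multiple of a monomial divisible by $(z_1z_2z_3)^L$.

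We take $\gamma(t)=\psi(2^{-t})$ for a rational polynomial $\psi$. A prescribed term on $X$ then has the form $\pm\psi(\kappa\zeta^{d_i})$, with $\kappa>0$ rational. Require each such term to be divisible by $\zeta^{M_X}h_X(\zeta)$. These are finitely many homogeneous linear conditions on the coefficients of $\psi$, and their number does not depend on its degree. So they have a nonzero solution with $\psi(0)=0$. Choose its sign so that its lowest nonzero coefficient is positive. This gives property 1.

The prescribed sum on $X$ is now $h_X$ times a polynomial divisible by $\zeta^{M_X}$. The latter is the restriction of a polynomial $S_X$ divisible by $(z_1z_2z_3)^L$. Put

$$F=\sum_{X\text{ marked}}H_XS_X .$$

Since $H_X$ vanishes on all members of $\mathcal X$ other than $X$, the function $F$ has property 2. Also $|F|\le C\,2^{-L|n|}$ on $\mathbb N^3$ for some integer $C\ge1$.

Let $r=F-5C\,\Pi$. This is a $\xi$-sum, it has property 2, and $r^+\le C\,2^{-L|n|}$. For $n\notin Y$, inequality (4) and $L\ge2$ give

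$$D_r(n)\le C\,2^{-L|n|}\Big(1-5+\sum_{t\ge1}(3/4)^t\Big)<0 .\qquad∎$$

### 5.2 A fixed problem with no computable solution

Let $\mathcal A$ be the set of $j$ for which the $j$th Turing machine outputs $1$ on input $j$. Let $\mathcal B$ be the set of $j$ for which it outputs $0$. The set $\mathcal A$ is $\Sigma^0_1$-complete, and no computable set contains $\mathcal A$ and is disjoint from $\mathcal B$ (Rogers, 1967).

**Theorem 12.** *There are a positive rational prior and a computable sequence of states $s_j$ such that every optimal policy reaches every $s_j$ with positive probability, and*

$$\Delta(s_j)>0\ \text{ if } j\in\mathcal A,\qquad \Delta(s_j)<0\ \text{ if } j\in\mathcal B,\qquad \Delta(s_j)=0\ \text{ otherwise.}$$

*Consequently, no computable policy is optimal for this problem.*

*Proof.* Fix a counter machine that, started with $j$ in its first counter and zeros elsewhere, accepts if $j\in\mathcal A$, rejects if $j\in\mathcal B$, and otherwise runs forever. Form its tracks as in Section 4.

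*The set $Y$.* We add three kinds of points to the tracks. Let $\alpha_x$ be the code of $(q_0,x)$, and let $\alpha'_x$ be the code of its successor.

- The **gates** are the points $g_x=(\alpha_x,\ \alpha'_x-1,\ N)$.
- The **corridor** is the path that joins each $g_x-e_2$ to $g_{x+1}-e_2$ by raising first $n_1$ and then $n_2$.
- The **prize** of a track $T(u,v)$, where $u$ has colour $i$, is the point $P(u,v)=T(u,v;\langle v\rangle)+e_i$.

The vector $g_{x+1}-g_x=(m_1,Gm_2,0)$ is constant and has coprime entries. So the gates are the integer points of one line, and the corridor consists of the integer points of finitely many lines. By Lemma 8, the prizes of each rule are the points of $\Omega$ on one line. Let $\mathcal X$ consist of all these lines and the planes of Lemma 8.

*Steps within $Y$.* Consider $P(u,v)$ and its six lattice neighbours, leaving out $T(u,v;\langle v\rangle)$. In each of these points $n_i$ is $\langle u\rangle+1$ or $\langle u\rangle+2$, which is not a code of colour $i$. Also $n_{i+2}<2n_{i+1}$. By (5), none of them lies on a track.

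In a prize, the smallest coordinate exceeds a code of its colour by one, and the other two coordinates are equal. Moving to a neighbour keeps the same coordinate smallest and destroys one of these properties. So no two prizes are adjacent. All coordinates of a prize exceed $N+7$, so no prize is adjacent to a gate or to the corridor. Therefore:

**(a)** The only neighbour of $P(u,v)$ in $Y$ is $T(u,v;\langle v\rangle)$.

In $g_x$, $g_x+e_1$ and $g_x+e_3$, neither $n_2$ nor $n_3$ is a code of its colour, so these points lie on no track. Gates and corridor points have $n_3=N$. Those with $n_1\in\{\alpha_x,\alpha_x+1\}$, apart from $g_x$ itself, have $n_2\le\alpha_x'-2$. Therefore:

**(b)** The only step from $g_x$ into $Y$ leads to $g_x+e_2$, the point of height $N$ on the first track of the run from $(q_0,x)$. No step from that point, or from a point with $n_3>N$, leads to a gate or to the corridor.

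*The rewards.* Mark the gate line and the prize lines. By the observations above, none lies in a plane of $\mathcal X$ or coincides with a corridor line. They are distinct, since different rules join different pairs of labels. Apply Lemma 11 with $\xi=\eta$ and the prescriptions

$$r(g_x)=-\gamma(\alpha_x),\qquad r(P(u,v))=\begin{cases}\gamma(\langle u\rangle)+\gamma(\langle v\rangle)&\text{if $v$ is accepting,}\\ \gamma(\langle u\rangle)-\gamma(\langle v\rangle)&\text{otherwise.}\end{cases}$$

These have the required form, because $\alpha_x=n_1$ at a gate, while $\langle u\rangle=n_i-1$ and $\langle v\rangle=n_{i+1}$ at a prize. The resulting $r$ vanishes on the tracks and the corridor. Write $D=D_r$. Steps leaving $Y$ contribute nothing to (3).

Choose $x_0$ to be a power of $G$ so large that $g_{x_0}-e_2\in\Omega$, and that $\gamma$ is positive and strictly decreasing from $\alpha_{x_0}$ on.

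*The value of a gate.* Let $x\ge x_0$, and let $v_0\to v_1\to\cdots$ be the run from $(q_0,x)$. By (a), each prize on this run has $D=r>0$.

At a spent point $n$, Lemma 9, (a) and (b) give $D(n)=D(n')^+$, where $n'$ is the next spent point on the same track. Since $D$ tends to $0$ at infinity, it vanishes at all spent points.

On tracks $r=0$, and hence $D\ge0$. Let $D_0=D(T(v_0,v_1;N))$. For $k\ge1$, let $D_k=D(T(v_k,v_{k+1};\langle v_{k-1}\rangle+1))$, or $D_k=0$ if $v_k$ ends the run. These are the values at the points where the tracks of the run are entered.

Now sum (3) along $T(v_k,v_{k+1})$ from its entry point. By Lemma 9, (a) and (b), only two steps off this track can contribute. One leads to its prize, and the other leads onto the next track of the run. So

$$D_k=r(P(v_k,v_{k+1}))+D_{k+1}.$$

By (b), $D(g_x)=-\gamma(\langle v_0\rangle)+D_0$. On an infinite run, both $D_k$ and $\gamma(\langle v_k\rangle)$ tend to $0$. The sum therefore telescopes to

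$$D(g_x)=\begin{cases}+\gamma(\langle v\rangle)&\text{if the run ends in an accepting configuration }v,\\ -\gamma(\langle v\rangle)&\text{if the run ends in a rejecting configuration }v,\\ 0&\text{if the run is infinite.}\end{cases}$$

*The selection problem.* Make $g_{x_0}-e_2$ the initial state and apply Lemma 4. The integer $x=2^jx_0$ represents the input $j$. Let $s_j$ be the score sequence that follows the corridor and then steps into the gate $g_{2^jx_0}$. The last display gives the signs of $\Delta(s_j)$.

At a corridor point $n$, we have $D(n)\ge D(n+e_i)^+$ for each $i$. Since $\mathcal A$ is infinite, some gate further along has positive value. So $D>0$ along the whole corridor from the initial state. Every optimal policy thus samples along it and reaches every $s_j$ with positive probability.

The set of $j$ for which an optimal policy samples at $s_j$ contains $\mathcal A$ and is disjoint from $\mathcal B$. It is therefore not computable. ∎

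Randomization does not help. An optimal randomized policy samples at $s_j$ with probability $1$ for $j\in\mathcal A$ and $0$ for $j\in\mathcal B$. Computing these probabilities to within $1/3$ would again separate the two sets.

**Corollary 13.** *No algorithm takes a positive rational prior and returns an optimal first action. For the fixed prior of Theorem 12, no algorithm approximates the net value of computation $\Delta(s)^+$ within a constant factor, and the blinkered policy is not computable under any rule for breaking ties.*

*Proof.* The posterior at $s_j$ is a positive rational prior computable from $j$, which gives the first claim. A constant-factor approximation is zero exactly when $\Delta(s_j)\le0$, so it would decide $\mathcal A$. With one uncertain arm, the blinkered Q-values equal the optimal ones (Hay et al., 2012, Theorem 16). ∎

## 6 Sequential tests and index policies

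The constructions used only that $U$ is a $[0,1]$-valued rational function of $\Theta$ satisfying (B1)–(B3). They therefore apply to the classical testing problem.

**Corollary 14.** *Consider testing whether the mean score is above or below $\frac12$, with unit loss for a wrong answer and any fixed rational cost per sample in $(0,\frac12)$. Theorems 10 and 12 hold for the Bayes sequential test.*

*Proof.* Write the cost as $2c$, take $\lambda=\frac12$, and let $U$ be the indicator that the mean of $\Theta$ exceeds $\frac12$. Blocks have the same limit as before, so (B1)–(B3) hold for small $\eta$. The probability of a correct answer on stopping is

$$\max\{\mu,1-\mu\}=2\max\{\mu,\tfrac12\}-\mu .$$

Since $\mu$ is a bounded martingale, the last term has the same expectation under every stopping rule. The advantage of sampling in the test is thus $2\Delta$. ∎

Hay et al. contrast selection problems, which need not have an optimal index policy, with discounted bandits, which do (Gittins, 1979). But having an index does not make the policy computable. For an arm that pays its scores, with discount factor $\beta$, the **Gittins index** is

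$$\nu(s)=\sup_{\tau\ge1}\frac{\mathbb E\big[\sum_{t<\tau}\beta^t y_{t+1}\mid s\big]}{\mathbb E\big[\sum_{t<\tau}\beta^t\mid s\big]},$$

where $y_1,y_2,\dots$ are the future scores and $\tau$ ranges over stopping times.

**Theorem 15.** *For every rational $\beta\in(0,1)$, there are a rational prior and a computable sequence of states $s_j$ with $\nu(s_j)>\lambda$ for $j\in\mathcal A$ and $\nu(s_j)<\lambda$ for $j\in\mathcal B$. The bandit consisting of this arm and a sure payoff $\lambda$ has no computable optimal policy.*

*Proof.* Let $\Gamma(s)=\sup_{\tau\ge1}\mathbb E[\sum_{t<\tau}\beta^t(y_{t+1}-\lambda)\mid s]$. The denominators in the index lie in $[1,1/(1-\beta)]$, so $\Gamma$ has the sign of $\nu-\lambda$. Also

$$\Gamma(s)=\mu(s)-\lambda+\beta\,\mathbb E[\Gamma(sy)^+\mid s].$$

We use two kinds of distributions with middle probabilities $p$. A *good* one puts the remaining mass on $1$, and a *bad* one puts it on $0$. For a small enough $\eta'\le\frac14$ and all $p\in(0,\eta']^3$, the good means exceed $\lambda$ and the bad means are below it.

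Consider a mixture of such distributions, with weights $w_k$, middle probabilities $p_k$ and means $u_k$. After a score of $0$ only bad distributions remain, so $\Gamma^+=0$. After a score of $1$ only good ones remain, so $\Gamma=(\mu-\lambda)/(1-\beta)$. Hence $D(n)=\beta^{|n|}W(n)\Gamma(n)$ satisfies (3) with

$$r(n)=\sum_kw_ka_k(\beta p_k)^n,\qquad a_k=\begin{cases}(u_k-\lambda)\Big(1+\dfrac{\beta(1-|p_k|)}{1-\beta}\Big)>0&\text{if $k$ is good,}\\ u_k-\lambda<0&\text{if $k$ is bad.}\end{cases}$$

Every $\beta\eta'$-sum arises in this way, up to a positive factor. Now repeat the proof of Theorem 12 with $\xi=\beta\eta'$.

Relative to always taking the sure payoff, playing the uncertain arm next is worth $\Gamma$, and playing the sure arm next is worth $\beta\Gamma^+$. So the sign of $\Gamma$, when nonzero, forces the action, and the separation argument applies unchanged. ∎

## 7 Upper bounds on deliberation

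Theorem 12 cannot be strengthened to an additive gap. An optimal policy takes at most $1/c$ samples in expectation (Hay et al., 2012, Theorem 5). By Markov's inequality, truncating it after $t$ samples loses at most $1/(ct)$. For a rational prior, backward induction therefore computes an $\varepsilon$-optimal policy for every $\varepsilon>0$, and computes $\Delta$ to any precision.

In particular, the states with $\Delta>0$ can be enumerated. Together with Theorem 12, this gives the exact complexity: deciding whether stopping is optimal is $\Pi^0_1$-complete.

Theorem 10 depends on the prior excluding most distributions. The next bound uses uniform posterior concentration, in the manner of Diaconis and Freedman (1990).

**Theorem 16.** *Consider a selection problem with any number of independent arms. Suppose arm $i$ yields i.i.d. samples from a set of $d$ scores in $[0,1]$, its utility $U_i$ is their mean, and its prior is at least $\varepsilon$ times the uniform distribution on the simplex. If $n\ge1$ satisfies*

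$$\binom{n+d-1}{d-1}e^{-nc^2/2}<\frac{\varepsilon c}{2},$$

*then no optimal policy samples arm $i$ more than $n$ times.*

*Proof.* Consider a state in which arm $i$ has $n$ samples, with counts $n_y$ and empirical mean $\bar y$. Let $\hat L$ be their maximum likelihood. By Pinsker's inequality, each distribution whose mean is more than $c/2$ from $\bar y$ has likelihood at most $\hat Le^{-nc^2/2}$. The marginal likelihood is at least

$$\varepsilon\,\frac{(d-1)!\,\prod_yn_y!}{(n+d-1)!}\ \ge\ \varepsilon\hat L\Big/\binom{n+d-1}{d-1},$$

because $\hat L\,n!/\prod_yn_y!\le1$. So the posterior probability that $|U_i-\bar y|>c/2$ is less than $c/2$. It follows that $\mathbb E|U_i-\bar y|<c$ under the posterior.

Suppose a policy samples arm $i$ in this state. Imitate it, but generate all further samples of arm $i$ at no cost from an independent posterior draw, whose mean we call $U_i'$. The imitation saves at least $c$. Its expected terminal utility is lower by at most

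$$\mathbb E(U_i'-U_i)^+\le\mathbb E(U_i'-\bar y)^++\mathbb E(\bar y-U_i)^+=\mathbb E|U_i-\bar y|<c .$$

So the original policy was not optimal. ∎

## 8 Conclusion

One uncertain action with i.i.d. five-valued samples is enough to make optimal metalevel control undecidable. There is no general test for a finite sampling bound, even when every decision has a wide margin. There is also a fixed problem that no program solves optimally. Our priors are specially constructed, and their long runs have very small probability. What they show is that exact solutions and worst-case sampling bounds require assumptions on the prior, and that finite support is not such an assumption.

Two questions remain open. The first is whether fewer than five scores suffice, and in particular whether selection among independent Bernoulli arms with finitely supported priors is decidable. The second is which structural conditions on a finite prior, such as a monotone likelihood ratio, make the existence of a sampling bound decidable.
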